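# Composite iterative schemes with regular Legendre functions: a necessary and sufficient boundary condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Cholamjiak, Cho and Suantai proved strong convergence of a shrinking projection scheme built on a product of Bregman resolvents in a reflexive Banach space. Their Legendre function $f$ is finite everywhere, and is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We study the same scheme when $f$ need not be finite, so that the target is a common solution of monotone variational inequalities over $\overline{\operatorname{dom}}f$. We assume that a solution exists in $\operatorname{dom}f$, possibly only on the boundary, and that the domain of each operator meets $\operatorname{int}\operatorname{dom}f$. We also assume that $f$ is *regular*, a local convexity condition that is automatic in finite dimensions. We prove that the scheme converges strongly to the Bregman-nearest solution for all such problems if and only if $\operatorname{dom}f\setminus\operatorname{int}\operatorname{dom}f$ contains no segment.

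Domains with boundary segments are treated under a stronger local convexity condition and additional restrictions on the parameters, errors or domains. There we prove convergence for one operator and for systems of convex minimization problems. For general families we show that the limit solves the variational inequality of a weighted sum.

**AMS Subject Classification:** 47H05, 47J25, 47J20

**Keywords:** Maximal monotone operator, Shrinking projection method, Bregman projection, Legendre function, Boundary solution, Variational inequality

## Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$, and let $A:E\to2^{E^*}$ be a maximal monotone operator with graph $G(A)$. For a closed convex set $K\subset E$, the variational inequality for $A$ over $K$ has the solution set
$$S(A)=\{z\in K:\ \text{there is } z^*\in Az \text{ with } \langle z^*,w-z\rangle\ge0 \text{ for all } w\in K\}.$$
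When $K=E$, this is the zero set $A^{-1}(0^*)$.

In a Hilbert space, the proximal point algorithm [1] approximates zeros weakly. Strong convergence can be forced by projecting the initial point onto outer approximations of the zero set, as in the method of Solodov and Svaiter [2] and the shrinking projection method of Takahashi, Takeuchi and Kubota [3]. Reich and Sabach [4] developed such methods for the Bregman distance $D_f$ and the resolvent $\operatorname{Res}^f_A=(\nabla f+A)^{-1}\circ\nabla f$. Products of these resolvents were studied by Sabach [5].

In 2011, Cholamjiak, Cho and Suantai [6] considered the scheme
$$
\begin{cases}
C_1=E,\\
y_n=\operatorname{Res}^f_{\lambda_n^NA_N}\circ\cdots\circ\operatorname{Res}^f_{\lambda_n^1A_1}(x_n+e_n),\\
C_{n+1}=\{z\in C_n: D_f(z,y_n)\le D_f(z,x_n+e_n)\},\\
x_{n+1}=P^f_{C_{n+1}}(x_1),\qquad n\ge1,
\end{cases}\tag{1.1}
$$
with $e_n\to0$ and $\liminf_n\lambda_n^i>0$. They assumed that $f:E\to\mathbb R$ is Legendre, and bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Their Theorem 3.1 states that $\{x_n\}$ converges strongly to the Bregman projection of $x_1$ onto $\bigcap_iA_i^{-1}(0^*)$, provided this set is nonempty.

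Finiteness of $f$ excludes entropies and the other functions whose domains encode a constraint $K=\overline{\operatorname{dom}}f$. Such functions are allowed in the strongly convergent methods of Bauschke and Combettes [7] and Combettes and Nguyen [8], and in the recent shrinking method of Uba [9]. These results require a solution in $\operatorname{int}\operatorname{dom}f$, that is, a solution at which the constraint is inactive.

Boundary solutions have been studied for interior proximal methods, classically under paramonotonicity [10,11]. That assumption has been avoided for particular regularizations or under other additional hypotheses [12-14]. As far as we recall, strict convexity of $K$ serves as a substitute for it in work of Kaplan, Tichatschke and Langenberg. Curved domains cause a further difficulty, since Pauwels [15] showed that the usual boundary axiom for Bregman functions forces a compact domain in $\mathbb R^d$ to be a polytope.

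In this article we leave (1.1) unchanged and determine exactly the regular Legendre functions for which the theorem of [6] holds when boundary solutions are allowed. They are those for which $\operatorname{dom}f\setminus\operatorname{int}\operatorname{dom}f$ contains no segment (Theorem 3.1). In finite dimensions this settles the question for every Legendre function. The result contains the theorem of [6] and removes its boundedness and Fréchet differentiability hypotheses. Under additional assumptions, we then describe what the scheme does when segments are present (Theorems 3.3 and 3.4), and treat systems of convex minimization problems (Theorem 3.6).

## Preliminaries and lemmas

Throughout, $f:E\to(-\infty,+\infty]$ is a proper, lower semicontinuous, convex function which is Legendre in the sense of [16]. We put
$$U=\operatorname{int}\operatorname{dom}f,\qquad K=\overline{\operatorname{dom}}f,\qquad B_f=\operatorname{dom}f\setminus U,$$
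and $S(A)$ always refers to this $K$. Segments are understood to have distinct endpoints. For $z\in E$ and $v\in U$ we write
$$D(z,v)=D_f(z,v)=f(z)-f(v)-\langle\nabla f(v),z-v\rangle .$$
If $D(\cdot,v)$ has exactly one minimizer on a set $C$, it is denoted by $P^f_C(v)$.

We use the following facts from [16, Theorems 5.6 and 5.10, Lemma 7.3, Corollary 7.9].

**(F1)** The set $U=\operatorname{dom}\partial f$ is nonempty, and $f$ is continuous, strictly convex and Gâteaux differentiable on it. The gradient is a locally bounded, norm-to-weak continuous bijection of $U$ onto $\operatorname{int}\operatorname{dom}f^*$. Consequently $D(z,\cdot)$ is continuous on $U$ for each $z\in\operatorname{dom}f$.

**(F2)** For $v\in U$, the function $D(\cdot,v)$ is convex and lower semicontinuous, has bounded sublevel sets, and vanishes only at $v$.

**(F3)** If a closed convex set $C$ meets $U$ and $v\in U$, then $P_C^f(v)$ exists and belongs to $U$.

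The three point identity reads
$$D(z,v)-D(z,u)=D(u,v)+\langle\nabla f(v)-\nabla f(u),u-z\rangle,\qquad z\in\operatorname{dom}f,\ u,v\in U. \tag{2.1}$$
In the situation of (F3), this identity and the first-order optimality condition give
$$D(z,P_C^f(v))+D(P_C^f(v),v)\le D(z,v),\qquad z\in C. \tag{2.2}$$

For $z,v\in\operatorname{dom}f$, let
$$\delta(z,v)=f(z)+f(v)-2f\left(\tfrac{z+v}2\right).$$
We call $f$ *locally uniformly convex at* $q\in\operatorname{dom}f$ if, for sequences in $\operatorname{dom}f$, the conditions $z_n\to q$ and $\delta(z_n,v_n)\to0$ imply $v_n\to q$. The function $\delta$ is symmetric, and $0\le\delta(z,v)=D(z,v)-2D(\frac{z+v}2,v)$ for $v\in U$. Hence, at such a point $q$,
$$D(z_n,v_n)\to0\quad\Longrightarrow\quad\big(z_n\to q\iff v_n\to q\big). \tag{2.3}$$
This is the convergence consistency studied by Solodov and Svaiter [11].

We say that $f$ has the *Kadec–Klee property at* $q\in\operatorname{dom}f$ if $z_n\rightharpoonup q$ and $f(z_n)\to f(q)$ imply $z_n\to q$. This follows from local uniform convexity at $q$, because weak lower semicontinuity gives $\delta(q,z_n)\to0$.

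We call $f$ **regular** if it is locally uniformly convex at each point of $U$ and has the Kadec–Klee property at each point of $B_f$. We call it **strongly regular** if it is locally uniformly convex at each point of $\operatorname{dom}f$. A strongly regular function is regular and is strictly convex on $\operatorname{dom}f$.

**Lemma 2.1.** *Let $f$ be a Legendre function.*

*(a) If $\dim E<\infty$, then $f$ is regular. If in addition $\operatorname{dom}f$ is closed and $f$ is continuous and strictly convex on it, then $f$ is strongly regular.*

*(b) If $f$ is finite and totally convex on bounded sets, then $f$ is strongly regular.*

*(c) If $f-\frac12\|\cdot\|^2$ is convex for some equivalent locally uniformly convex norm, then $f$ is strongly regular.*

*Proof.* Suppose that local uniform convexity fails at $q$. Then there are $z_n\to q$ and $v_n$ with $\delta(z_n,v_n)\to0$ and $\|v_n-z_n\|\ge\varepsilon>0$. By convexity, $t\mapsto\delta(z,z+t(v-z))$ is nondecreasing on $[0,1]$. So we may assume that $\|v_n-z_n\|=\varepsilon$, with $\varepsilon$ as small as we wish.

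(a) A subsequence of $\{v_n\}$ converges to some $v\ne q$. If $q\in U$, take $\varepsilon$ so small that $v\in U$. Continuity gives $\delta(q,v)=0$, contradicting strict convexity. Under the additional hypotheses, the same argument applies at every $q\in\operatorname{dom}f$. The Kadec–Klee property is trivial in finite dimensions.

(b) The midpoints $m_n=(z_n+v_n)/2$ are bounded and $\|z_n-m_n\|=\varepsilon/2$. By the definition of total convexity on bounded sets, $\inf_nD(z_n,m_n)>0$. This contradicts $\delta(z_n,v_n)=D(z_n,m_n)+D(v_n,m_n)\to0$.

(c) The midpoint gap of $\frac12\|\cdot\|^2$ is at most $\delta$. Since $z_n\to q$ and $\{v_n\}$ is bounded, we get $2\|q\|^2+2\|v_n\|^2-\|q+v_n\|^2\to0$. Hence $v_n\to q$, a contradiction. ∎

We need two results of Rockafellar [17]. First, the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. Second, let $J$ be the duality mapping of an equivalent norm for which $E$ and $E^*$ are strictly convex. Then $T+\varepsilon J(\cdot-z)$ is surjective for every maximal monotone $T$, every $\varepsilon>0$ and every $z\in E$.

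In the next two lemmas, $A$ is maximal monotone and $\operatorname{dom}A\cap U\ne\varnothing$. If $N_K$ denotes the normal cone operator, then $A+N_K$ is maximal monotone and its zero set is $S(A)$. Monotonicity gives
$$\langle a,u-p\rangle\ge0\qquad\text{for } p\in S(A),\ u\in K,\ a\in Au. \tag{2.4}$$
Both lemmas are of a standard type. We include proofs of the exact forms needed.

**Lemma 2.2.** *Suppose that $S(A)\cap\operatorname{dom}f\neq\varnothing$. For $v\in U$ and $\lambda>0$ there is exactly one $u=\operatorname{Res}^f_{\lambda A}(v)\in U$ with $\nabla f(v)-\nabla f(u)\in\lambda Au$.*

*Proof.* Fix $p\in S(A)\cap\operatorname{dom}f$. The operator $T=\partial f+\lambda A-\nabla f(v)$ is maximal monotone, and its domain lies in $U$. Choose $z_\varepsilon$ with $-\varepsilon J(z_\varepsilon-p)\in Tz_\varepsilon$. By (2.4) and (2.1),
$$0\ge\langle\nabla f(z_\varepsilon)-\nabla f(v),z_\varepsilon-p\rangle\ge D(z_\varepsilon,v)-D(p,v).$$
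Thus $\{z_\varepsilon\}$ is bounded, and $\varepsilon J(z_\varepsilon-p)\to0$ as $\varepsilon\to0$. By maximality, any weak cluster point is a zero of $T$. Uniqueness follows from the strict monotonicity of $\nabla f$. ∎

**Lemma 2.3.** *Let $q\in K$. If $\langle w^*,w-q\rangle\ge0$ for all $(w,w^*)\in G(A)$ with $w\in U$, then $q\in S(A)$.*

*Proof.* Fix $(w_0,w_0^*)\in G(A)$ with $w_0\in U$. For $0<t<1$, put $K_t=(1-t)K+tw_0\subset U$ and $q_t=(1-t)q+tw_0$. Since $w_0\in\operatorname{int}K_t$, the operator $A+N_{K_t}$ is maximal monotone. Hence there are $z_t\in K_t$ and $a_t\in Az_t$ such that, with $j_t=J(z_t-q_t)$,
$$\langle a_t+j_t,z_t-z\rangle\le0\qquad\text{for all } z\in K_t.$$
Using monotonicity at $w_0$, we obtain for every $w\in K$
$$(1-t)\langle a_t,z_t-w\rangle+t\langle w_0^*,z_t-w_0\rangle+\langle j_t,z_t-(1-t)w-tw_0\rangle\le0. \tag{2.5}$$
For $w=q$ the first term is nonnegative by hypothesis, so $\|z_t-q_t\|^2\le t\|w_0^*\|\,\|z_t-w_0\|$. It follows that $z_t\to q$ and $j_t\to0$ as $t\to0$.

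Now let $(w,w^*)\in G(A)$ with $w\in K$. By monotonicity, (2.5) remains true with $w^*$ in place of $a_t$. Letting $t\to0$ gives $\langle w^*,w-q\rangle\ge0$. The same inequality holds for $w^*\in N_K(w)$. Maximality of $A+N_K$ therefore gives $q\in S(A)$. ∎

## Strong convergence theorems

We call the data of (1.1) **admissible** if the following conditions hold.

- The operators $A_1,\dots,A_N$ are maximal monotone, and $\operatorname{dom}A_i\cap U\ne\varnothing$ for each $i$.
- The set $F:=\operatorname{dom}f\cap\bigcap_{i=1}^NS(A_i)$ is nonempty.
- The parameters satisfy $\lambda_n^i>0$ and $\limsup_n\lambda_n^i>0$ for each $i$.
- We have $x_1\in U$, and the errors satisfy $e_n\to0$ and $x_n+e_n\in U$.

The inequality defining $C_{n+1}$ is read after cancelling $f(z)$. This makes the sets closed and does not affect the iterates. Thus the scheme is
$$
\begin{cases}
u_n^0=x_n+e_n,\qquad u_n^i=\operatorname{Res}^f_{\lambda_n^iA_i}(u_n^{i-1})\quad(1\le i\le N),\qquad y_n=u_n^N,\\
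C_1=E,\qquad C_{n+1}=\{z\in C_n:h_n(z)\ge0\},\\
x_{n+1}=P^f_{C_{n+1}}(x_1),
\end{cases}\tag{3.1}
$$
where
$$h_n(z)=D(y_n,u_n^0)+\langle\nabla f(u_n^0)-\nabla f(y_n),y_n-z\rangle. \tag{3.2}$$
By (2.1), $h_n(z)=D(z,u_n^0)-D(z,y_n)$ on $\operatorname{dom}f$.

**Theorem 3.1.** *Let $E$ be a real reflexive Banach space and $f$ a regular Legendre function on $E$. For all admissible data, the sequence (3.1) is well defined. It converges strongly to $P_F^f(x_1)$ whenever $F\cap U\ne\varnothing$. Moreover, the following are equivalent:*

*(i) $B_f=\operatorname{dom}f\setminus\operatorname{int}\operatorname{dom}f$ contains no segment.*

*(ii) For all admissible data, $P^f_F(x_1)$ exists and $\{x_n\}$ converges strongly to it.*

*(iii) For all admissible data with $N=2$, continuous affine $A_1,A_2$, $\lambda_n^i=1$ and $e_n=0$, the sequence $\{x_n\}$ has a weak cluster point in $F$.*

*Proof.* The proof has five steps.

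**Step 1.** *The scheme is well defined, and $F\subset\operatorname{int}C_n$ for all $n$.*

Suppose that $x_n\in U$ is defined and $F\subset\operatorname{int}C_n$, as is the case for $n=1$. By Lemma 2.2, the points $u_n^i\in U$ exist. Put
$$a_n^i=\frac{\nabla f(u_n^{i-1})-\nabla f(u_n^i)}{\lambda_n^i}\in A_iu_n^i,\qquad \Delta_n=\sum_{i=1}^ND(u_n^i,u_n^{i-1}).$$
Summing (2.1) over the factors gives
$$h_n(z)=\Delta_n+\sum_{i=1}^N\lambda_n^i\langle a_n^i,u_n^i-z\rangle,\qquad z\in\operatorname{dom}f. \tag{3.3}$$
By (2.4),
$$h_n(p)\ge\Delta_n\ge0,\qquad p\in F. \tag{3.4}$$
If $\Delta_n=0$, then $y_n=u_n^0$ and $h_n\equiv0$. Otherwise $h_n>0$ on $F$. In both cases $F\subset\operatorname{int}C_{n+1}$. Since $\varnothing\ne F\subset\overline U$, the closed convex set $C_{n+1}$ meets $U$. By (F3), $x_{n+1}$ exists and lies in $U$.

From now on we write $C=\bigcap_nC_n$, so that $F\subset C$.

**Step 2.** *The sequence $\{x_n\}$ is bounded, and each weak cluster point minimizes $D(\cdot,x_1)$ on $C$. If this minimizer $q$ is unique, then $x_n\to q$ and $D(q,x_n)\to0$.*

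This is the familiar argument for projections onto decreasing sets; compare Kimura and Takahashi [18]. The numbers $D(x_n,x_1)$ increase to a limit $d\le\inf_CD(\cdot,x_1)<\infty$. By (F2), $\{x_n\}$ is bounded. A weak cluster point $q$ lies in every $C_n$ and satisfies $D(q,x_1)\le d$. Hence it is a minimizer, and $D(q,x_1)=d$.

If the minimizer is unique, then $x_n\rightharpoonup q$, and $D(x_n,x_1)\to D(q,x_1)$ gives $f(x_n)\to f(q)$. The Kadec–Klee property yields $x_n\to q$. Finally, (2.2) gives $D(q,x_n)\le d-D(x_n,x_1)\to0$.

Since $F\subset C$, a unique minimizer $q$ that belongs to $F$ equals $P_F^f(x_1)$.

**Step 3.** *If $C\cap U\ne\varnothing$, then $x_n\to q=P_F^f(x_1)$, and $0^*\in A_iq$ for each $i$.*

By (F3) and Step 2, $x_n\to q=P_C^f(x_1)\in U$. Hence $u_n^0\to q$. Since $q\in C_{n+1}$, (F1) gives
$$D(q,y_n)\le D(q,u_n^0)\to0,$$
and so $y_n\to q$ by (2.3). For $p\in F$, it follows from (3.4) and (F1) that
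$$\Delta_n\le D(p,u_n^0)-D(p,y_n)\to0.$$
Repeated use of (2.3) shows that $u_n^i\to q$ for every $i$. By (F1), $\lambda_n^ia_n^i\rightharpoonup0^*$.

Fix $i$ and pass to a subsequence along which $\lambda_n^i$ is bounded away from zero. Then $a_n^i\rightharpoonup0^*$. For $(w,w^*)\in G(A_i)$, the inequality $\langle w^*-a_n^i,w-u_n^i\rangle\ge0$ gives $\langle w^*,w-q\rangle\ge0$ in the limit. Therefore $0^*\in A_iq$, and $q\in F$.

In particular, the assertion about the case $F\cap U\neq\varnothing$ is proved.

**Step 4.** *(i) implies (ii), and (ii) implies (iii).*

Assume (i). By Step 3, we may suppose that $C\cap U=\varnothing$. Then $C\cap\operatorname{dom}f$ is a convex subset of $B_f$ containing $F$. By (i) it is a single point, which must belong to $F$. Step 2 now gives (ii). The second implication is immediate.

**Step 5.** *(iii) implies (i).*

Suppose that $B_f$ contains a segment $[b,b']$, with midpoint $m$. Separating $m$ from the open convex set $U$, we find $\eta\in E^*$ such that $\tau(z):=\langle\eta,z-m\rangle$ is positive on $U$. Then $\tau\ge0$ on $K$, so $b$ and $b'$ lie in the closed convex set
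$$\Phi=\{z\in K:\tau(z)=0\}.$$

We have $D(b,v)-D(b',v)=f(b)-f(b')-\langle\nabla f(v),b-b'\rangle$, and $\nabla f(U)$ is open. Hence we can choose $x_1\in U$ with $D(b,x_1)\ne D(b',x_1)$. Let $M$ be the set of minimizers of $D(\cdot,x_1)$ on $\Phi$. By (F2) and reflexivity, $M$ is a nonempty closed convex subset of $\operatorname{dom}f$. One of $b,b'$ lies outside $M$; call it $p$.

Fix $r\in M$. By strict separation, there is $\xi\in E^*$ such that $\sigma(z):=\langle\xi,z-p\rangle$ is positive on $M$ and $\sigma(r)=1$. Define
$$A_1z=\eta,\qquad A_2z=\tau(z)\xi-\sigma(z)\eta .$$
Both operators are continuous and affine, and $\langle A_iz-A_iz',z-z'\rangle=0$ for all $z,z'$. Thus they are maximal monotone.

Clearly $S(A_1)=\Phi$. For $z\in\Phi$ and $w\in K$ we have $\langle A_2z,w-z\rangle=-\sigma(z)\tau(w)$. Consequently
$$F=\{z\in\Phi\cap\operatorname{dom}f:\sigma(z)\le0\}.$$
This set contains $p$ and is disjoint from $M$.

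Run the scheme with $\lambda_n^i=1$ and $e_n=0$. Since $A_2r=-\eta$,
$$\nabla f(x_n)-\nabla f(y_n)=\eta+A_2y_n=A_2y_n-A_2r.$$
By (3.2),
$$h_n(r)=D(y_n,x_n)+\langle A_2y_n-A_2r,y_n-r\rangle=D(y_n,x_n)\ge0.$$
So $r\in C$. By Step 2, every weak cluster point $q$ satisfies $D(q,x_1)\le D(r,x_1)$. If $q$ belonged to $F\subset\Phi$, it would belong to $M$, which is impossible. Hence (iii) fails. ∎

Condition (i) fails for the entropy on an orthant of dimension at least two. The next lemma is our tool for such functions. Each cut leaves a neighborhood of $F$ untouched, so points of $U$ close to $F$ can only be removed by late cuts.

**Lemma 3.2.** *Let the data be admissible and $C\cap U=\varnothing$. Let $p\in F$ and $w\in U$. There are $t_k\in(0,1)$ with $t_k\to0$ and indices $n_k\ge k$ such that, for $w_k=(1-t_k)p+t_kw$ and $n=n_k$,*
$$\Delta_n+\sum_{i=1}^N\lambda_n^i\langle a_n^i,u_n^i-w_k\rangle<0. \tag{3.5}$$
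*If $w_i^*\in A_iw$ for each $i$, then also*
$$0\le\Delta_n<t_k\sum_{i=1}^N\lambda_n^i\langle w_i^*,w-u_n^i\rangle,\qquad n=n_k. \tag{3.6}$$

*Proof.* Since $p\in\operatorname{int}C_k$, we can choose $0<t_k<1/(k+1)$ with $w_k\in C_k$. As $w_k\in U$, we have $w_k\notin C$. Hence $h_{n_k}(w_k)<0$ for some $n_k\ge k$, which is (3.5) by (3.3). By (2.4) and monotonicity,
$$\langle a_n^i,u_n^i-w_k\rangle=(1-t_k)\langle a_n^i,u_n^i-p\rangle+t_k\langle a_n^i,u_n^i-w\rangle\ge t_k\langle w_i^*,u_n^i-w\rangle.$$
Substitution in (3.5) gives (3.6). ∎

For one operator, neither condition (i) nor paramonotonicity is needed.

**Theorem 3.3.** *Let $f$ be a strongly regular Legendre function, and let the data be admissible with $N=1$. Assume one of the following:*

*(a) $\sup_n\lambda_n^1<\infty$;*

*(b) $e_n=0$ for all $n$;*

*(c) $D(z,v_n)\to0$ whenever $v_n\in U$ and $v_n\to z\in\operatorname{dom}f$.*

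*Then $\{x_n\}$ converges strongly to $P_F^f(x_1)$.*

*Proof.* Since $f$ is strictly convex on its domain, Step 2 gives $x_n\to q\in C\cap\operatorname{dom}f$ and $D(q,x_n)\to0$. We must show that $q\in S(A_1)$. By Step 3, we may assume that $C\cap U=\varnothing$.

Let $(w,w^*)\in G(A_1)$ with $w\in U$. By (3.6),
$$0\le D(y_n,u_n^0)<t_k\lambda_n^1\langle w^*,w-y_n\rangle,\qquad n=n_k. \tag{3.7}$$
It suffices to prove that $y_{n_k}\to q$. Indeed, (3.7) then gives $\langle w^*,w-q\rangle\ge0$, and Lemma 2.3 applies.

In cases (b) and (c) we have $D(q,y_n)\le D(q,u_n^0)\to0$, so $y_n\to q$ by (2.3).

In case (a), with $n=n_k$, put
$$\theta_k=(1+\|y_n-u_n^0\|)^{-1},\qquad z_k=u_n^0+\theta_k(y_n-u_n^0).$$
By convexity and (3.7),
$$D(z_k,u_n^0)\le\theta_kD(y_n,u_n^0)\le t_k\lambda_n^1\|w^*\|\big(\|w-u_n^0\|+1\big)\to0 .$$
Since $u_n^0\to q$, (2.3) gives $z_k\to q$. Thus $1-\theta_k=\|z_k-u_{n_k}^0\|\to0$, and so $y_{n_k}\to q$. ∎

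For several operators, the limit may lie outside $F$, but under the hypotheses below it still solves a variational inequality. Recall that a monotone operator $A$ is *paramonotone* if $(z,z^*),(v,v^*)\in G(A)$ and $\langle z^*-v^*,z-v\rangle=0$ imply $v^*\in Az$.

**Theorem 3.4.** *Let $f$ be a strongly regular Legendre function. Let the data be admissible, with $U\cap\bigcap_i\operatorname{int}\operatorname{dom}A_i\neq\varnothing$ and $\lambda_n^i\to\lambda^i\in(0,\infty)$ for each $i$. Assume one of the following:*

*(a) $K$ is bounded;*

*(b) $e_n=0$ for all $n$, and for some $p\in F$ all the sets $\{v\in U:D(p,v)\le\alpha\}$, $\alpha>0$, are bounded.*

*Then $\{x_n\}$ converges strongly to a point $q\in S\big(\sum_i\lambda^iA_i\big)$. If every $A_i$ is paramonotone, then $q=P_F^f(x_1)$.*

*Proof.* The operator $A=\sum_i\lambda^iA_i$ is maximal monotone, and its domain meets $U$. By Step 2, $x_n\to q\in\operatorname{dom}f$. By Step 3, we may assume that $C\cap U=\varnothing$.

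The points $u_n^i$ are bounded. This is clear in case (a). In case (b) it follows from
$$D(p,u_n^i)\le D(p,x_n)\le D(p,x_1),$$
which is a consequence of (2.1), (2.4) and (2.2).

Let $w\in U$ and $w_i^*\in A_iw$ for each $i$. By (3.6), $\Delta_{n_k}\to0$, and so $u_{n_k}^i\to q$ by (2.3). The sum in (3.6) is positive, so in the limit
$$\Big\langle\sum_i\lambda^iw_i^*,\,w-q\Big\rangle\ge0.$$
Lemma 2.3 gives $q\in S(A)$.

Now let the $A_i$ be paramonotone, and fix $p\in F$. Choose $a^i\in A_iq$ with $\sum_i\lambda^i\langle a^i,q-p\rangle\le0$. Choose also $p_i^*\in A_ip$ with $\langle p_i^*,z-p\rangle\ge0$ for all $z\in K$. Since
$$\langle a^i,q-p\rangle\ge\langle p_i^*,q-p\rangle\ge0,$$
all these numbers vanish. Paramonotonicity gives $p_i^*\in A_iq$, and $\langle p_i^*,z-q\rangle=\langle p_i^*,z-p\rangle\ge0$ for $z\in K$. Hence $q\in F$. ∎

**Example 3.5.** Let $f(s,t)=s\log s-s+t\log t-t$ on $K=\mathbb R_+^2$. This function is strongly regular by Lemma 2.1(a). It satisfies condition (c) of Theorem 3.3 and the level set condition of Theorem 3.4. Take
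$$A_1(s,t)=(0,1),\qquad A_2(s,t)=(t,1-s),\qquad x_1=(2,1),\qquad\lambda_n^i=1,\qquad e_n=0.$$
This is the construction of Step 5, with $p=(1,0)$ and $r=(2,0)$. Here
$$F=[0,1]\times\{0\},\qquad S(A_1+A_2)=[0,2]\times\{0\}.$$
By Theorem 3.4 the limit $q$ lies in the second set, and by Step 5 it satisfies $D(q,x_1)\le D(r,x_1)$. Hence $x_n\to(2,0)\notin F$.

We finally turn to systems of convex minimization problems over $K$.

**Theorem 3.6.** *Let $f$ be a strongly regular Legendre function. Let $g_1,\dots,g_N$ be proper lower semicontinuous convex functions such that*
$$U\cap\bigcap_i\operatorname{dom}g_i\ne\varnothing,\qquad F:=\operatorname{dom}f\cap\bigcap_i\operatorname*{arg\,min}_Kg_i\ne\varnothing .$$
*Let $x_1\in U$, $0<\alpha\le\lambda_n^i\le\beta<\infty$, $e_n\to0$ and $x_n+e_n\in U$. Then the scheme (3.1) with*
$$u_n^i=\operatorname*{arg\,min}_{y\in E}\Big\{g_i(y)+\frac1{\lambda_n^i}D(y,u_n^{i-1})\Big\}$$
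*is well defined, and $\{x_n\}$ converges strongly to $P_F^f(x_1)$.*

*Proof.* The operator $A_i=\partial g_i$ is maximal monotone. Its domain is dense in $\operatorname{dom}g_i$ by the Brøndsted–Rockafellar theorem, and hence meets $U$. The subdifferential sum rule shows that $S(A_i)=\operatorname{arg\,min}_Kg_i$ and that the displayed minimizer is the resolvent. So the data are admissible, and $x_n\to q\in\operatorname{dom}f$ by Step 2. By Step 3, we may assume that $C\cap U=\varnothing$.

Apply Lemma 3.2 with $p\in F$ and $w\in U\cap\bigcap_i\operatorname{dom}g_i$. By convexity,
$$\langle a_n^i,u_n^i-w_k\rangle\ge g_i(u_n^i)-g_i(w_k)\ge g_i(u_n^i)-g_i(p)-t_k\big(g_i(w)-g_i(p)\big).$$
Thus (3.5) gives, for $n=n_k$,
$$\Delta_n+\alpha\sum_i\big(g_i(u_n^i)-g_i(p)\big)\le t_k\beta\sum_i\big(g_i(w)-g_i(p)\big)\to0 .$$
All terms on the left are nonnegative. Hence $u_{n_k}^i\to q$ by (2.3), and $g_i(u_{n_k}^i)\to g_i(p)$. Lower semicontinuity gives $g_i(q)\le g_i(p)$ for each $i$, so $q\in F$. ∎

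**Remark 3.7.** If $f$ is finite, then $B_f=\varnothing$ and $F=\bigcap_iA_i^{-1}(0^*)$. By Lemma 2.1(b), Theorem 3.1 therefore contains Theorems 3.1 and 3.2 of [6], without boundedness or uniform Fréchet differentiability of $f$. For general $f$, the operators $A$ and $A+N_K$ have the same resolvents, which is why $S(A)$ is the appropriate target. It equals $A^{-1}(0^*)$ whenever $\operatorname{dom}A\subset K$.

**Remark 3.8.** Every reflexive space has an equivalent smooth, locally uniformly convex norm [19, Chapter VII]. For such a norm, consider $\frac12\|z\|^2$ on $E$ and $-\sqrt{1-\|z\|^2}$ on the closed unit ball. Both functions are Legendre, are strongly regular by Lemma 2.1(c), and satisfy (i). So Theorem 3.1 applies in every reflexive space, with or without a boundary.

**Remark 3.9.** We do not claim that regularity in infinite dimensions, or the additional hypotheses of Theorems 3.3, 3.4 and 3.6, are necessary. Problems whose solutions all lie in $K\setminus\operatorname{dom}f$, as can happen with a logarithmic barrier, are not covered.
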